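\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PB}{\mathbb{P}}
\newcommand{\HN}{\mathcal{H}^0}
\newcommand{\FWER}{\mathrm{FWER}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{A short proof of asymptotic online FWER control\\ with consistent weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online multiple test decides on each hypothesis before the later ones are known. Jankovic, Fischer and Brannath showed that such a test controls the familywise error rate under arbitrary dependence, for any fixed number of hypotheses and asymptotically in the sample size, provided that the null $p$-values are asymptotically valid and the test levels are continuous functions of consistent weights obeying a budget rule. We prove this theorem in a few lines from the definitions and the union bound. The idea is that the amounts charged to the budget in one typical run bound the null test levels in all typical runs, up to an arbitrarily small error. The budget rule is therefore never passed to a limit, and the Slutsky, Portmanteau and continuous mapping theorems are not needed. A similar comparison covers their continuous spending and closed procedures, with a finite sample error bound when the null $p$-values are exactly valid.
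\end{abstract}

\section{Introduction}\label{sec_intro}

When hypotheses arrive one after another, as in a platform trial or in the repeated analysis of a database, each decision has to be taken without knowing how many tests will follow. In this online setting, which goes back to \citet{FS}, the familywise error rate (FWER) can be controlled by splitting the level $\alpha$ in advance. The adaptive procedures of \citet{TR} gain power by charging the error budget only for large $p$-values, but their guarantees require independence or local dependence.

\citet{JFB} removed this requirement for large samples. They charge the budget according to weights that converge to constants, and their main result (Theorem~3.10 there) is that this gives asymptotic FWER control for any fixed number of hypotheses, if the test levels are continuous in the weights and the null $p$-values are asymptotically valid. Their proof, the only one known to us, constructs a limiting procedure by the continuous mapping theorem. One lemma then carries the rejection probabilities to the limit by Slutsky's theorem and the Portmanteau theorem, and a second lemma carries the budget rule to the limit.

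That proof is not long, but the limiting procedure and both lemmas can be dispensed with. We compare the procedure with \emph{one of its own runs}. The charges paid in a single run are constants, and they sum to at most $\alpha$ by hypothesis, so they already define a weighted Bonferroni test. If the run is typical, continuity shows that these constants nearly dominate the null test levels in every other typical run. One union bound then proves the theorem under the original assumptions. Discarding an unlikely event in order to replace a random threshold by a constant is a classical device, familiar from the proof of Slutsky's theorem \citep[Section~20.6]{Cramer} and from plug-in Bonferroni tests \citep{FG}. Our contribution is the choice of the constants, which leaves nothing to prove about their sum.

Section~\ref{sec_prelim} fixes the notation and recalls the assumptions. The new proof is given in Section~\ref{sec_main}. In Section~\ref{sec_closed} we use a similar comparison for the continuous spending and closed procedures of \citet{JFB}, which the main theorem does not cover. Section~\ref{sec_discussion} discusses the scope of the results, and the Appendix contains two calculations for Section~\ref{sec_closed}.

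\section{Preliminaries}\label{sec_prelim}

\subsection{Set-up and notation}

Let $H_1,H_2,\ldots$ be null hypotheses and let $n$ index the sample size. The hypothesis $H_i$ is rejected if its $p$-value $P_{i,n}$ is at most the test level $\alpha_{i,n}\geq 0$, which is computed from the data of the earlier tests. The dependence between the tests is arbitrary. For a fixed $N\in\N$, write $\HN\subseteq\{1,\ldots,N\}$ for the indices of the true hypotheses among the first $N$, write $V_n$ for the number of these that are rejected, and put
\[
\FWER_n(N)=\PB(V_n\geq 1).
\]
A random variable $P$ is called \emph{super-uniform} if $\PB(P\leq t)\leq t$ for all $t\geq 0$.

\subsection{Existing framework for dependent test statistics}

The following definition and assumptions are those of \citet{JFB}. Throughout, $\lambda_i\in(0,1)$ are given constants.

\begin{definition}[Consistent weights]\label{def_weights}
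Random variables $\xi_{i,n}\in[0,1]$ are \emph{consistent weights} if, as $n\to\infty$, each $\xi_{i,n}$ converges in probability to a constant $c_i$, and $c_i\geq 1-\lambda_i$ whenever $H_i$ is true.
\end{definition}

\begin{assumption}\label{ass_levels}
There are deterministic continuous functions $f_i\geq 0$ with $\alpha_{i,n}=f_i(\xi_{1,n},\ldots,\xi_{i-1,n})$, where the $\xi_{j,n}$ are consistent weights.
\end{assumption}

\begin{assumption}\label{ass_p}
If $H_i$ is true, then $P_{i,n}$ converges in distribution to a super-uniform random variable $P_i$.
\end{assumption}

We use Assumption~\ref{ass_p} only in the form
\begin{equation}\label{eq_valid}
\limsup_{n\to\infty}\PB(P_{i,n}\leq t)\leq t\qquad\text{for every $i\in\HN$ and every constant } t\geq 0.
\end{equation}
Indeed, $\PB(P_{i,n}\leq t)\leq\PB(P_{i,n}\leq u)\to\PB(P_i\leq u)\leq u$ for every continuity point $u>t$ of the distribution function of $P_i$, and such points lie arbitrarily close to $t$.

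Write $\xi_n=(\xi_{1,n},\ldots,\xi_{N,n})$ and $c=(c_1,\ldots,c_N)$, and regard $f_1,\ldots,f_N$ as functions on $[0,1]^N$. We call
\[
b_i(x)=\frac{f_i(x)\,x_i}{1-\lambda_i}\geq 0
\]
the \emph{charge} for the $i$-th test when the weights equal $x$. The \emph{budget rule} of \citet{JFB} requires that, for all $n,N\in\N$, almost surely
\begin{equation}\label{eq_budget}
\sum_{i=1}^N\frac{\alpha_{i,n}}{1-\lambda_i}\,\xi_{i,n}=\sum_{i=1}^N b_i(\xi_n)\leq\alpha.
\end{equation}

\section{Error control by comparison with fixed weights}

\subsection{Main result}\label{sec_main}

\begin{theorem}[{\citealp[Theorem~3.10]{JFB}}]\label{thm_main}
If Assumptions~\ref{ass_levels} and~\ref{ass_p} and the budget rule \eqref{eq_budget} hold, then for every $N\in\N$,
\[
\limsup_{n\to\infty}\FWER_n(N)\leq\alpha.
\]
\end{theorem}

\begin{proof}
Let $\varepsilon>0$. For $i\in\HN$ we have $c_i\geq 1-\lambda_i$ and hence $f_i(c)\leq b_i(c)$. By continuity, there is a ball $U$ around $c$ in $[0,1]^N$ such that
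\begin{equation}\label{eq_compare}
f_i(x)\leq b_i(y)+\varepsilon\qquad\text{for all } x,y\in U \text{ and } i\in\HN.
\end{equation}
Since the weights are consistent, $\PB(\xi_n\in U)\to 1$. In particular this probability is positive for some $n$, so by \eqref{eq_budget} we can fix a point $y\in U$ with $\sum_{i=1}^N b_i(y)\leq\alpha$. For every $n$, the union bound and \eqref{eq_compare} with $x=\xi_n$ give
\begin{equation}\label{eq_union}
\FWER_n(N)\leq\PB(\xi_n\notin U)+\sum_{i\in\HN}\PB\{P_{i,n}\leq b_i(y)+\varepsilon\}.
\end{equation}
By \eqref{eq_valid}, the upper limit of the right-hand side is at most $\alpha+N\varepsilon$, and $\varepsilon$ was arbitrary.
\end{proof}

\begin{remark}
The original proof also bounds the expected number of false rejections, and so does this one. Since $V_n\leq N$, inequality \eqref{eq_union} holds for $\E(V_n)$ if its first term on the right is multiplied by $N$. Hence $\limsup_{n\to\infty}\E(V_n)\leq\alpha$.
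\end{remark}

\begin{remark}
No limit of the test levels enters \eqref{eq_union}, so the argument also applies at a fixed $n$. Suppose that $\alpha_{i,n}=f_i(\xi_n)$, that \eqref{eq_budget} holds and that the null $p$-values $P_{i,n}$ are super-uniform. Then every Borel set $U$ satisfying \eqref{eq_compare} gives
\[
\FWER_n(N)\leq\alpha+N\varepsilon+\PB(\xi_n\notin U),
\]
whether or not the weights converge. This is trivial if $\PB(\xi_n\in U)=0$, and otherwise $y$ can be chosen as above.
\end{remark}

\subsection{Continuous spending and closed procedures}\label{sec_closed}

\citet{JFB} study two concrete families of procedures. The \emph{continuous Adaptive-Graph}, which is modelled on the ADDIS-Graph of \citet{FBBgraph}, is given by
\begin{equation}\label{eq_graph}
f_i(x)=(1-\lambda_i)w_i(x),\qquad w_i(x)=\alpha\gamma_i+\sum_{j<i}g_{j,i}(1-x_j)w_j(x),
\end{equation}
where $\gamma_i,g_{j,i}\geq 0$, $\sum_i\gamma_i\leq 1$ and $\sum_{i>j}g_{j,i}\leq 1$ for each $j$. The \emph{continuous spending procedure} has $\lambda_i=\lambda$ for all $i$ and
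\begin{equation}\label{eq_spending}
f_i(x)=\frac{\alpha(1-\lambda)}{s}\,h\Bigl(1+\sum_{j<i}x_j\Bigr),\qquad s=(1-\lambda)h(1)+\int_1^\infty h(u)\,du,
\end{equation}
where $h:[1,\infty)\to[0,\infty)$ is non-increasing and integrable with $h(1)>0$. They also assume that $h$ is continuous, which we will not need.

In either family, the \emph{plain} version uses the levels $\alpha_{i,n}=f_i(\xi_n)$. The \emph{closed} version replaces each argument $\xi_{j,n}$, $j<i$, by $(1-R_{j,n})\xi_{j,n}$, where $R_{j,n}$ indicates the rejection of $H_j$. Since $1-(1-R_{j,n})\xi_{j,n}=\max\{1-\xi_{j,n},R_{j,n}\}$, these are the closed procedures of \citet[Section~3.5]{JFB}.

The spending procedure may violate \eqref{eq_budget}, and the closed versions need not satisfy Assumption~\ref{ass_levels}. \citet{JFB} treat the former in a separate result (Theorem~3.15 there) and the latter by the online closure principle of \citet{FBBclosure}. Here both follow from a comparison with one fixed weight vector, which can now be written down. The calculation for the next lemma is in the Appendix.

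\begin{lemma}\label{lem_sum}
Let $\kappa\in(0,1)$, and put $y_j=\kappa(1-\lambda_j)$ for $j\in\HN$ and $y_j=0$ otherwise. In both \eqref{eq_graph} and \eqref{eq_spending}, the functions $f_i$ are non-negative and non-increasing in every coordinate, and $\sum_{i\in\HN}f_i(y)\leq\alpha/\kappa$.
\end{lemma}

To include the closed versions we look at the first false rejection, as in \citet{Holm} and \citet{GS}.

\begin{theorem}\label{thm_closed}
Consider the plain or the closed version of \eqref{eq_graph} or \eqref{eq_spending} with weights in $[0,1]$, and let $N\in\N$.
\begin{enumerate}
\item[(a)] If the weights are consistent and Assumption~\ref{ass_p} holds, then $\limsup_{n\to\infty}\FWER_n(N)\leq\alpha$.
\item[(b)] If the null $p$-values $P_{i,n}$ are super-uniform for a given $n$, then for every $\kappa\in(0,1)$,
\[
\FWER_n(N)\leq\frac{\alpha}{\kappa}+\sum_{i\in\HN}\PB\{\xi_{i,n}<\kappa(1-\lambda_i)\}.
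\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take $y$ from Lemma~\ref{lem_sum}. Suppose that $\xi_{j,n}\geq y_j$ for all $j\in\HN$ and that $H_i$, $i\in\HN$, is the first true hypothesis to be rejected. For every $j<i$ we have $\xi_{j,n}\geq(1-R_{j,n})\xi_{j,n}\geq y_j$, because $R_{j,n}=0$ if $H_j$ is true and $y_j=0$ if it is false. By monotonicity, $P_{i,n}\leq\alpha_{i,n}\leq f_i(y)$ in either version. Therefore
\[
\FWER_n(N)\leq\sum_{i\in\HN}\PB\{P_{i,n}\leq f_i(y)\}+\sum_{i\in\HN}\PB(\xi_{i,n}<y_i).
\]
Together with Lemma~\ref{lem_sum}, this gives (b). Under the assumptions of (a), the first sum has upper limit at most $\alpha/\kappa$ by \eqref{eq_valid}, and the second sum tends to $0$. Letting $\kappa\uparrow 1$ proves (a).
\end{proof}

\begin{example}[Low intensity bootstrap]\label{ex_bootstrap}
Let $H_i:\mu_i\leq 0$ be tested with $P_{i,n}=1-\Phi(Z_{i,n})$, where $\Phi$ is the standard normal distribution function and the statistics $Z_{i,n}\sim\mathcal{N}(n^{1/2}\mu_i,1)$ are arbitrarily dependent. For a common $\lambda$ and a resample size $m=m(n)$, the bootstrap weights of \citet[Example~3.3]{JFB} are
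\[
\xi_{i,n}=\Phi\{\Phi^{-1}(1-\lambda)-(m/n)^{1/2}Z_{i,n}\}.
\]
For $\kappa\in(0,1)$ put $d_\kappa=\Phi^{-1}(1-\lambda)-\Phi^{-1}\{\kappa(1-\lambda)\}>0$. The four procedures of Theorem~\ref{thm_closed} then satisfy
\begin{equation}\label{eq_bootstrap}
\FWER_n(N)\leq\frac{\alpha}{\kappa}+N\exp\Bigl(-\frac{d_\kappa^2\,n}{2m}\Bigr)
\end{equation}
(see the Appendix). If $m/n\to 0$ and $\log N_n=o(n/m)$, the last term with $N=N_n$ tends to $0$ for each $\kappa$. Thus $\limsup_{n\to\infty}\FWER_n(N_n)\leq\alpha$, uniformly over the means and the dependence structure.
\end{example}

\section{Discussion}\label{sec_discussion}

The proof of Theorem~\ref{thm_main} shows how little of each assumption is used. Continuity is needed only at $c$, the budget rule only at one point in each neighbourhood of $c$, and the validity of the $p$-values only at constant thresholds. The dependence structure plays no role because the procedure is compared with a Bonferroni test before any limit is taken.

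Theorem~\ref{thm_main}, and Theorem~\ref{thm_closed}(a) with continuous $h$, are results of \citet{JFB}; for these we contribute only the proofs. Like the original, Theorem~\ref{thm_main} concerns a fixed number of hypotheses. We have allowed this number to grow only for the procedures and the Gaussian model of Example~\ref{ex_bootstrap}, and we make no claim for infinitely many hypotheses. Moreover, the bound \eqref{eq_bootstrap} is informative only when $n/m$ is large. Explaining the good behaviour at moderate sample sizes seen in the simulations of \citet{JFB} would require a finer analysis.

\section*{Appendix}
\subsection*{Deferred calculations}

\begin{proof}[Proof of Lemma~\ref{lem_sum}]
Consider \eqref{eq_graph} first. Sums and products of non-negative, coordinatewise non-increasing functions have the same two properties, so by induction every $w_i$ has them. Summing the recursion over $i\leq N$ gives
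\[
\sum_{i=1}^N w_i(x)\leq\alpha+\sum_{j=1}^N(1-x_j)w_j(x),\qquad\text{that is,}\qquad\sum_{i=1}^N x_iw_i(x)\leq\alpha.
\]
At $x=y$ this reads $\kappa\sum_{i\in\HN}f_i(y)\leq\alpha$. (At $x=\xi_n$ it shows that the plain version satisfies \eqref{eq_budget}.)

In \eqref{eq_spending}, non-negativity and monotonicity are inherited from $h$. Put $\delta=\kappa(1-\lambda)$. If $H_i$ is preceded by exactly $k$ true hypotheses, then $\sum_{j<i}y_j=k\delta$, and different $i\in\HN$ have different $k$. Since $h$ is non-increasing,
\[
\kappa\sum_{i\in\HN}f_i(y)\leq\frac{\alpha}{s}\sum_{k=0}^\infty\delta\,h(1+k\delta)\leq\frac{\alpha}{s}\Bigl\{\delta\,h(1)+\int_1^\infty h(u)\,du\Bigr\}\leq\alpha.\qedhere
\]
\end{proof}

\begin{proof}[Derivation of \eqref{eq_bootstrap}]
The inequality $\xi_{i,n}<\kappa(1-\lambda)$ is equivalent to $Z_{i,n}>d_\kappa(n/m)^{1/2}$. If $\mu_i\leq 0$, then $P_{i,n}$ is super-uniform and this event has probability at most
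\[
1-\Phi\{d_\kappa(n/m)^{1/2}\}\leq\exp\{-d_\kappa^2\,n/(2m)\}.
\]
Now apply Theorem~\ref{thm_closed}(b).
\end{proof}

\end{document}
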